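# On the number of rounds needed to decompose a noisy cumulant tensor

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Independent Component Analysis can be carried out by applying the fourth-order cumulant tensor, viewed as a linear operator, to a sequence of matrices. We ask how many of these applications must come one after another. The tensor is real, has $N$ orthonormal components with kurtoses of modulus between 1 and a constant, and is perturbed by an arbitrary symmetric tensor of operator norm at most $\varepsilon\le1/2$.

We construct an example on which, for large $N$, every procedure that sees the tensor through at most $N^{2+c}$ linear measurements per round needs more than $c\log N/\log(1/\varepsilon)$ rounds to find all the components. Here $c>0$ is an absolute constant. Conversely, for any fixed $\beta>0$ and for $\varepsilon$ below a constant, $O(1+\log N/\log(1/\varepsilon))$ rounds of $N^\beta$ applications recover all the components to a fixed accuracy. In both bounds, computation between rounds is free.

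## 1. INTRODUCTION

All quantities are real. For vectors, matrices and tensors, $\langle\cdot,\cdot\rangle$ is the entrywise scalar product and $|\cdot|$ is the associated norm. Operator norms are written $\|\cdot\|$, and $L^q$ norms $\|\cdot\|_q$. A subspace and its orthogonal projector bear the same name. A random element of a Euclidean space is called standard if its coordinates in an orthonormal basis are independent $\mathcal N(0,1)$ variables. The standard law on $\mathbb R^n$ is denoted $\gamma$.

### 1.1. Cumulants

Consider an observation $\sum_{p=1}^N s_pa_p+e$, where the $a_p$ form an orthonormal basis of $\mathbb R^N$, and where the sources $s_p$ and the noise $e$ are independent. Following Comon and Cardoso [1], we let its fourth-order cumulant tensor act on symmetric matrices by $(QM)_{ij}=\sum_{k,l}Q_{ijkl}M_{kl}$. We assume

$$Q=\sum_{p=1}^N\kappa_p\,a_p^{\otimes4}+E,\qquad 1\le|\kappa_p|\le\Lambda,\qquad \|E\|\le\varepsilon. \tag{1}$$

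The error $E$ may be any fully symmetric tensor of that size. Each such tensor is a noise cumulant: write $E=\sum_i\pm v_i^{\otimes4}$ and take $e=\sum_ie_iv_i$, with independent $e_i$ of fourth cumulant $\pm1$.

The first method of [1] reads the $a_p$ from the $N$ dominant eigenmatrices of $Q$, which can be computed by a Lanczos iteration. Its basic operation is $M\mapsto QM$. We call this operation a *product*.

### 1.2. Problem statement

A *measurement* is the scalar product of $Q$ with a tensor of our choice. A product thus consists of at most $N^2$ measurements. A *procedure* works in rounds. In each round it chooses a batch of measurements, using the earlier answers, private randomness and unlimited computation. It has no other access to the data.

A procedure *identifies the mixture with accuracy $\theta$* if, for every instance of (1), it returns with probability at least $2/3$ unit vectors $u_1,\dots,u_N$ that satisfy $|\langle u_p,a_p\rangle|\ge1-\theta$ after reordering.

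If $E=0$, one product with a random matrix is enough, since the answer has the $a_p$ as eigenvectors. We show that with noise the number of rounds is governed by

$$L=1+\frac{\log N}{\log(1/\varepsilon)}. \tag{2}$$

Fix $\Lambda$, $\theta\le1/20$ and $0<\beta\le10^{-4}$. For $N$ large and $\varepsilon$ below a constant, the least number of rounds is of order $L$. This holds whether a round consists of $N^\beta$ products or of $N^{2+\beta}$ arbitrary measurements (Theorem (28)). The main part is the lower bound, Theorem (20).

Errors of constant norm are known to be tolerable when the whole tensor is available [2, 3]. On the side of lower bounds, Simchowitz, El Alaoui and Recht [4] proved one of the form (2) for finding the leading eigenvector of a matrix by matrix-vector products. Their eigenvector is uniformly distributed, whereas the matrices sought here have rank one and $Q$ has additional symmetries. For general linear measurements of a matrix, Kacham and Woodruff [5] obtained a bound of order $\log N/\log\log N$ rounds, and noted that their method extends to tensors. The number of vector contractions needed for third-order tensor PCA is studied in [6].

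The proofs in [4, 5] bound the information gained in a round by the information already held. That is not enough here. A procedure holding information $B$ might conceivably know a unit vector $u$ with $\langle u,a_p\rangle^2\approx B/N$. The product with $uu^{\mathsf T}$ would then give information of order $B^2$, and $\log\log N$ rounds would suffice. Lemma (15) shows that, in our example, the information held is never of this kind.

### 1.3. Gaussian estimates

We use the following standard facts. The product of two Wick monomials in jointly Gaussian variables is a sum over the partial matchings between their factors. Each term is the product of the matched covariances and the Wick monomial of the unmatched factors. If $z_1,\dots,z_d$ are jointly Gaussian and each is standard, then $\langle A,{:}z_1\otimes\dots\otimes z_d{:}\rangle$ has $L^2$ norm at most $\sqrt{d!}\,|A|$. By hypercontractivity, a Gaussian polynomial $R$ of degree at most 8 satisfies

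$$\mathbb P\{|R|>e\,p^4\|R\|_2\}\le e^{-p},\qquad p\ge2. \tag{3}$$

See [7] for all three statements.

For $r\le n$, the singular values of a standard $n\times r$ matrix lie, except with probability $2e^{-t^2/2}$, in the interval [8]

$$[\sqrt n-\sqrt r-t,\ \sqrt n+\sqrt r+t]. \tag{4}$$

A centered Gaussian symmetric matrix $X$ of order $N$ with $\|\mathbb EX^2\|\le v$ satisfies [9]

$$\mathbb P\{\|X\|>t\}\le2Ne^{-t^2/2v}. \tag{5}$$

Finally, the mean of $m$ independent centered symmetric matrices of order $d$ and norm at most $b$ has norm above $t$ with probability at most $2d\,e^{-mt^2/8b^2}$. This is the matrix Hoeffding inequality [9].

## 2. LOWER BOUND

We first hide one direction in Gaussian noise. In section 2.5, many such directions are placed inside a complete orthogonal mixture.

### 2.1. A single hidden direction

Let sym denote averaging over the permutations of the indices. The Wick powers of a standard vector $x\in\mathbb R^n$ are

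$$H_2(x)=xx^{\mathsf T}-I,\qquad H_4(x)=x^{\otimes4}-6\,\mathrm{sym}(xx^{\mathsf T}\otimes I)+3\,\mathrm{sym}(I\otimes I).$$

Let $W$ be a standard fully symmetric tensor independent of $x$, and put

$$Y=h(x)+W,\qquad h(x)=\frac\rho n\,H_4(x). \tag{6}$$

The trace terms in $H_4$ keep the product with $I$ from revealing $x$.

Consider a procedure that takes at most $kn^2$ measurements of $Y$ in each of $T$ rounds. Until section 2.5, $n$ exceeds a large absolute constant, and

$$k,\rho,T\ge1,\qquad k\le n^{1/200},\qquad(2000\rho)^T\le n^{1/200}. \tag{7}$$

In particular $\rho\le n^{1/200}$ and $T\le\log n$.

We may fix the private randomness and orthogonalize the measurements. Round $t$ then reveals $\xi_t=P_tY$, where $P_t$ is an orthogonal projector of rank at most $kn^2$. It is determined by the earlier answers, and its range is orthogonal to the earlier ranges.

Write $\mathbb E_0$ for expectation when the procedure is run on $Y=W$. In that case, given the past, $\xi_t$ is standard in the range of $P_t$. The likelihood ratio of the first $t$ answers given $x$ is therefore $\lambda_1(x)\cdots\lambda_t(x)$, where

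$$\lambda_t(x)=\exp\big(\langle\xi_t,h(x)\rangle-\tfrac12K_t(x,x)\big),\qquad K_t(x,x')=\langle h(x),P_th(x')\rangle.$$

### 2.2. The effect of one round

Fix a projector $P$ onto a space of fully symmetric tensors, of rank $m\le kn^2$, and let $K$ be its kernel as above. Regard $P$ as an operator on $(\mathbb R^n)^{\otimes4}$, and let $P^{(j)}$ be its partial trace over $j$ factors. Then $0\preceq P^{(j)}\preceq n^jI$ and $\operatorname{tr}P^{(j)}=m$, so that $|P^{(j)}|^2\le n^jm$. Define

$$U=n^{-2}P^{(2)},\qquad V=n^{-2}P^{(3)},\qquad\Gamma(x)=\langle H_2(x),UH_2(x)\rangle+x^{\mathsf T}Vx+k.$$

We have $\|U\|\le1$ and $\operatorname{tr}U=\operatorname{tr}V\le k$.

**Lemma (8)**

*Let $0\le s\le1$, and let $x,x'$ be jointly Gaussian standard vectors with $\mathbb E\,xx'^{\mathsf T}=sI$. There is a polynomial $R_s$, depending on $P$, such that*

$$|K(x,x')-R_s(x,x')|\le192\,\rho^2s^2\sqrt{\Gamma(x)\Gamma(x')}, \tag{9}$$

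$$\mathbb P\{|R_s(x,x')|>n^{-1/20}\}\le\exp(-n^{1/10}). \tag{10}$$

**Proof**

Put $w_j=\langle P^{(j)},{:}x^{\otimes(4-j)}\otimes x'^{\otimes(4-j)}{:}\rangle$. By the symmetry of $P$, all matchings of a given size contribute equally to the Wick expansion. Hence

$$\begin{aligned}\langle H_4(x),PH_4(x')\rangle&=w_0+16sw_1+72s^2w_2+96s^3w_3+24s^4m,\\ \langle H_2(x),P^{(2)}H_2(x')\rangle&=w_2+4sw_3+2s^2m,\\ x^{\mathsf T}P^{(3)}x'&=w_3+sm.\end{aligned}$$

Set $R_s=(\rho/n)^2(w_0+16sw_1)$. Eliminating $w_2$ and $w_3$ gives

$$K-R_s=\rho^2s^2\Big(72\langle H_2(x),UH_2(x')\rangle-192\,s\,x^{\mathsf T}Vx'+72\,s^2m/n^2\Big),$$

and (9) follows from the Cauchy–Schwarz inequality.

Moreover $\|w_0\|_2\le\sqrt{8!\,m}$ and $\|w_1\|_2\le\sqrt{6!\,nm}$. Thus $\|R_s\|_2=O(\rho^2\sqrt{k/n})$, which is at most $n^{-0.48}$ by (7). Applying (3) with $p=n^{1/10}$ gives (10). ∎

What matters in (9) is the factor $s^2$. The term linear in $s$ has gone into the negligible remainder.

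### 2.3. The truncated likelihood

As in [4], we discard the values of $x$ about which too much has been learned. Put

$$y_1=6k+(\log n)^2,\qquad y_{t+1}=2000\rho\,y_t,\qquad B_t=\tfrac14\sum_{l=1}^ty_{l+1}^2.$$

By (7), for $0\le t\le T$,

$$2B_t\le y_{t+1}^2\le49\,n^{1/50}. \tag{11}$$

Let $\Gamma_t$ be the function attached to $P_t$, and define

$$G_t=\{x:\ \Gamma_t(x)\le5200\,y_t^2,\ \ K_t(x,x)\le y_{t+1}^2/4\}.$$

This set is determined before round $t$. Its first condition implies $192\rho^2\Gamma_t(x)\le y_{t+1}^2/4-1$.

Put $f_t=\prod_{l\le t}\lambda_l\mathbf 1_{G_l}$ and $d\mu_t=f_t\,d\gamma$, with $f_0=1$. For any set $A$ determined by the first $t$ answers, we have under model (6)

$$\mathbb P\{x\in G_1\cap\dots\cap G_t\cap A\}=\mathbb E_0\,\mu_t(A). \tag{12}$$

For fixed points $x_1,\dots,x_d$, let $\bar h=\sum_ih(x_i)$. Expanding $|P_l\bar h|^2$ gives

$$\prod_{l\le t}\prod_{i\le d}\lambda_l(x_i)=\exp\Big(\sum_{l\le t}\sum_{i<j}K_l(x_i,x_j)\Big)\prod_{l\le t}\exp\big(\langle\xi_l,\bar h\rangle-\tfrac12|P_l\bar h|^2\big). \tag{13}$$

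The last product is the likelihood ratio for the mean $\bar h$, so its $\mathbb E_0$-expectation is 1. If $x_i,x_j\in G_l$, then $K_l(x_i,x_j)\le y_{l+1}^2/4$ by Cauchy–Schwarz. Therefore

$$\mathbb E_0\prod_{i\le d}f_t(x_i)\le\exp\Big(\binom d2B_t\Big),\qquad\text{and in particular}\quad\mathbb E_0\|f_t\|_2^2\le e^{B_t}. \tag{14}$$

The next lemma shows that under $\mu_t$ every linear form in $x$ has Gaussian tails, with a variance parameter that does not grow with $B_t$.

**Lemma (15)**

*For $0\le t\le T$ there is a function $Z_t$ of the first $t$ answers such that $\mathbb E_0Z_t\le3$ and*

$$\int e^{\langle w,x\rangle}\,d\mu_t(x)\le Z_t\,e^{|w|^2}\qquad\text{for all }w\in\mathbb R^n.$$

**Proof**

Let $q=\lceil n^{1/40}\rceil$ and $s=1/(q-1)$. Then $sB_t\le1$ by (11), and $Tn^{-1/20}\le s$. Define

$$\bar f(z)=\int f_t(\sqrt s\,z+\sqrt{1-s}\,z')\,d\gamma(z'),\qquad Z_t=\|\bar f\|_q.$$

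Then $Z_t^q$ is the mean of $\prod_{i\le q}f_t(x_i)$ over jointly Gaussian standard vectors $x_1,\dots,x_q$ with cross-covariances $sI$. These vectors are independent of the answers.

Let $\mathcal E$ be the event that the remainder $R_s(x_i,x_j)$ attached to $P_l$ has modulus at most $n^{-1/20}$, for all $l\le t$ and all $i<j$. On $\mathcal E$, whenever no $f_t(x_i)$ vanishes, (9) gives

$$\sum_{l\le t}K_l(x_i,x_j)\le s^2B_t+Tn^{-1/20}\le2s.$$

The sum over the $\binom q2$ pairs is then at most $q$. By (13), the event $\mathcal E$ contributes at most $e^q$ to $\mathbb E_0Z_t^q$.

The projectors are independent of the $x_i$. So (10) bounds the probability of the complement of $\mathcal E$ by $Tq^2\exp(-n^{1/10})$. By Cauchy–Schwarz and (14) with $d=2q$, the complement contributes at most

$$e^{q^2B_t}\big(Tq^2\exp(-n^{1/10})\big)^{1/2}\le1,$$

because $q^2B_t\le q^3=O(n^{3/40})$. Hence $\mathbb E_0Z_t^q\le e^q+1\le3^q$, and $\mathbb E_0Z_t\le3$.

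Now let $x,z$ be jointly Gaussian standard vectors with cross-covariance $\sqrt s\,I$, and put $g(z)=\exp(\langle w,z\rangle/\sqrt s-|w|^2/2s)$. The conditional mean of $g(z)$ given $x$ is $\exp(\langle w,x\rangle-|w|^2/2)$. The exponent conjugate to $q$ is $1+s$, so Hölder's inequality gives

$$\int e^{\langle w,x\rangle-|w|^2/2}\,d\mu_t=\int\bar f\,g\,d\gamma\le Z_t\|g\|_{1+s}=Z_t\,e^{|w|^2/2}.\qquad∎$$

We shall need a consequence for quadratic forms. Let $0\preceq A\preceq I$. Take $w=\frac12A^{1/2}z$ in the lemma and average over a standard $z$. This yields

$$\int e^{x^{\mathsf T}Ax/8}\,d\mu_t\le Z_t\det(I-A/2)^{-1/2}\le Z_t\,e^{\operatorname{tr}A/2}.$$

By Markov's inequality, for $y>0$,

$$\mu_t\{x^{\mathsf T}Ax>4\operatorname{tr}A+8y\}\le Z_t\,e^{-y}. \tag{16}$$

### 2.4. From one round to the next

**Lemma (17)**

*For $0\le t<T$, we have $\mathbb E_0\,\mu_t(\mathbb R^n\setminus G_{t+1})\le8\,e^{-y_{t+1}/2}$.*

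**Proof**

Write $y=y_{t+1}$ and $\pi=Z_te^{-y}+\|f_t\|_2\,e^{-y^2/2}$. By (11), (14) and Lemma (15),

$$\mathbb E_0\pi\le3e^{-y}+e^{-y^2/4}\le4e^{-y}.$$

Fix the first $t$ answers, and let $U$, $V$ and $R_1$ be attached to $P_{t+1}$.

*One quadratic form.* Let $M$ be symmetric with $|M|\le1$. Split it spectrally as $M'+M''$, where $M'$ carries the eigenvalues of modulus above $1/y$. The matrix $A=(M'^2)^{1/2}$ satisfies $A\preceq I$ and $\operatorname{tr}A\le y$. By (16), outside a set of $\mu_t$-measure $Z_te^{-y}$,

$$\langle M',H_2(x)\rangle\le x^{\mathsf T}Ax+\operatorname{tr}A\le13y.$$

For a standard scalar $g$ and $|u|\le1/4$, one has $\mathbb Ee^{u(g^2-1)}\le e^{2u^2}$. Hence

$$\int\exp\big(\tfrac y4\langle M'',H_2(x)\rangle\big)\,d\gamma\le e^{y^2/8}.$$

The set where $\langle M'',H_2(x)\rangle>5y$ thus has $\gamma$-measure at most $e^{-y^2}$. By Cauchy–Schwarz, its $\mu_t$-measure is at most $\|f_t\|_2\,e^{-y^2/2}$. Altogether,

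$$\mu_t\{\langle M,H_2(x)\rangle>18y\}\le\pi.$$

*The operator $U$.* We average over a random $M$, in the manner of PAC-Bayesian arguments. Take $M=U^{1/2}G/(4\sqrt k)$, where $G$ is a standard symmetric matrix. The function $|U^{1/2}G|$ is 1-Lipschitz in $G$ and has mean at most $\sqrt k$. By Gaussian concentration, $|M|>1$ with probability at most $e^{-9k/2}$.

Suppose that $|U^{1/2}H_2(x)|>72y$. Then $\langle M,H_2(x)\rangle>18y$ with probability at least $\mathbb P\{g\ge\sqrt k\}\ge e^{-2k}$. This inequality and $|M|\le1$ therefore hold together with probability at least $e^{-2k}-e^{-9k/2}\ge e^{-3k}$. Integrating in $x$ and exchanging the integrals gives

$$\mu_t\{|U^{1/2}H_2(x)|>72y\}\le e^{3k}\pi.$$

*The other terms.* Apply (16) to $V/k$. Outside a set of $\mu_t$-measure $Z_te^{-y}$, we get $x^{\mathsf T}Vx\le12ky\le2y^2$. By (10) and (11), the set where $|R_1(x,x)|>1$ has $\gamma$-measure at most $e^{-y^2}$, and so $\mu_t$-measure at most $\|f_t\|_2\,e^{-y^2/2}$.

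Outside these three sets, $\Gamma_{t+1}(x)\le(72^2+3)y^2\le5200y^2$. Then (9) with $s=1$ gives $K_{t+1}(x,x)\le y_{t+2}^2/4$, so $x\in G_{t+1}$. The excluded measure is at most $(e^{3k}+1)\pi\le2e^{y/2}\pi$. Taking $\mathbb E_0$ completes the proof. ∎

**Theorem (18)**

*In model (6), under (7) and for $n$ large, any unit vector $u$ returned by the procedure satisfies*

$$\mathbb P\{|\langle u,x\rangle|>7\sqrt{\log n}\}\le n^{-12}.$$

**Proof**

By (12) and Lemma (17), the probability that $x$ lies outside some $G_t$ is at most $8T\exp(-(\log n)^2/2)$.

Put $b=7\sqrt{\log n}$, and apply Lemma (15) with $w=\pm bu/2$. It gives $\mu_T\{|\langle u,x\rangle|>b\}\le2Z_Te^{-b^2/4}$. By (12), the remaining probability is at most $6n^{-49/4}$. ∎

Thus, after $T$ rounds, the correlation with $x$ is still of the order reached by polynomially many random guesses.

### 2.5. Hiding sources in an orthogonal mixture

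In model (1), any $N-1$ of the directions determine the last one. We use part of the error to remove this dependence.

**Lemma (19)**

*Let $A$ have orthonormal columns $a_p$. Let $B$ have columns $b_p$, with $\|B\|\le2$ and $|a_p-b_p|\le\eta\le1$ for all $p$. Then $\|\sum_pa_p^{\otimes4}-\sum_pb_p^{\otimes4}\|\le15\eta$.*

**Proof**

For diagonal $\Delta$, put $J_A\Delta=A\Delta A^{\mathsf T}$ and $J_B\Delta=B\Delta B^{\mathsf T}$. The two operators to be compared are $J_AJ_A^*$ and $J_BJ_B^*$. We have

$$(J_A-J_B)\Delta=(A-B)\Delta A^{\mathsf T}+B\Delta(A-B)^{\mathsf T},\qquad|(A-B)\Delta|\le\eta|\Delta|.$$

Hence $\|J_A-J_B\|\le3\eta$. Since $J_A$ is an isometry, the two operators differ by at most $3\eta(2+3\eta)\le15\eta$. ∎

**Theorem (20)**

*Let $c=10^{-4}$, and let $N$ exceed an absolute constant. Suppose that*

$$0<\varepsilon\le\tfrac12,\qquad1\le T\le\frac{c\log N}{\log(1/\varepsilon)}.$$

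*There are a random tensor $Q$ and a random orthonormal basis $(a_p)$ with the following property. For every procedure that makes $T$ rounds of at most $N^{2+c}$ measurements and returns $N$ unit vectors, with probability at least $1-1/N$:*

*(i) $Q$ satisfies (1), with all $\kappa_p=1$;*

*(ii) at least $10^{-10}\varepsilon^4N$ of the $a_p$ satisfy $|\langle u,a_p\rangle|\le\varepsilon$ for every returned vector $u$.*

**Proof**

Put $\delta=\varepsilon/200$, $n=\lfloor\delta^2N\rfloor$ and $r=\lfloor\delta^2n\rfloor$. Since $T\ge1$, we have $\varepsilon\ge N^{-c}$. Hence $n\ge N^{1-3c}$ and $r\ge10^{-10}\varepsilon^4N$. Write $\mathbb R^N=\mathbb R^n\oplus\mathbb R^{N-n}$, and extend tensors on $\mathbb R^n$ by zero.

*Construction.* Draw independent standard vectors $x_1,\dots,x_r\in\mathbb R^n$. Let $X$ have columns $x_p/\sqrt n$, and let $a_1,\dots,a_r$ be the columns of $X(X^{\mathsf T}X)^{-1/2}$.

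Fix an orthogonal matrix of order $N-r$ whose entries have modulus at most $\sqrt{2/(N-r)}$, such as the discrete cosine matrix. Index its columns by $p>r$, and split each into $c_p\in\mathbb R^{n-r}$ and $b_p\in\mathbb R^{N-n}$. Let $J$ map $\mathbb R^{n-r}$ isometrically onto the orthogonal complement of $a_1,\dots,a_r$ in $\mathbb R^n$. The vectors $a_p=Jc_p+b_p$ complete the orthonormal basis. The $b_p$ are deterministic, and $|a_p-b_p|\le\sqrt{2n/N}\le2\delta$.

With $W$ an independent standard fully symmetric tensor on $\mathbb R^n$, define

$$Q=\sum_{p>r}b_p^{\otimes4}+\frac1{n^2}\sum_{p\le r}H_4(x_p)+\frac\delta n\,W. \tag{21}$$

*Proof of (i).* By (4), the singular values of $X$ are within $3\delta$ of 1, except with probability $2e^{-2r}$. In that case $\|X\|\le2$ and $|a_p-x_p/\sqrt n|\le3\delta$ for $p\le r$. The difference $Q-\sum_pa_p^{\otimes4}$ then has four parts.

- Replacing $a_p$ by $b_p$ for $p>r$ costs at most $30\delta$, by Lemma (19).
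- Replacing $a_p$ by $x_p/\sqrt n$ for $p\le r$ costs at most $45\delta$, by the same lemma.
- We have $|\sum_px_px_p^{\mathsf T}|\le4n\sqrt r$. So the trace terms of $H_4$ contribute a tensor of Euclidean norm at most $24\sqrt{r/n}+3r/n\le25\delta$.
- The tensor $W$ is distributed as the average of the 24 index permutations of an array with independent standard entries. Each permutation unfolds into a standard matrix of order $n^2$. By (4), $\|W\|\le3n$ except with probability $48e^{-n^2/2}$, so this part costs at most $3\delta$.

The total is at most $103\delta\le\varepsilon$.

*Proof of (ii).* Fix $p\le r$, and reveal all the $x_{p'}$ with $p'\ne p$ to the procedure. By (21), measuring $Q$ is then equivalent to measuring the tensor (6), with $x=x_p$ and $\rho=1/\delta$.

We check (7). We may take $k=N^{2+c}/n^2\le N^{7c}\le n^{1/200}$. Also $2000\rho=4\cdot10^5/\varepsilon\le\varepsilon^{-20}$, so that $(2000\rho)^T\le N^{20c}\le n^{1/200}$.

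Apply Theorem (18) to each of the $rN$ pairs $(p,u)$. Except with probability $N^2n^{-12}$, and on the event used in (i), every pair satisfies

$$|\langle u,a_p\rangle|\le7\sqrt{(\log n)/n}+3\delta\le\varepsilon.$$

The failure probabilities add up to less than $1/N$. ∎

## 3. UPPER BOUND

We now reach the order $L$ with far fewer than $N$ products per round. Two ideas come from Schramm and Steurer [3]: filter the spectrum so that the error has bounded Euclidean norm, and then suppress the few directions where its variance is large. Here both steps are done by sampling, and are repeated on the suppressed directions.

Fix $\Lambda\ge1$, $0<\theta\le1/20$ and $0<\beta\le1$. Put

$$\alpha=\theta/6,\qquad\tau=\alpha^4/3,\qquad D=\lceil4/\tau^2\rceil.$$

Choose an integer $d_0$ with $(1-\frac1{4\Lambda^2})^{d_0}\le\tau/2$, and assume

$$0<\varepsilon\le\varepsilon_0=\min\{\tau/(2d_0),\ (2eDd_0)^{-2}\}.$$

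Throughout this section, $N$ is large in terms of $\Lambda$, $\theta$ and $\beta$.

### 3.1. Filtering

Let $\mathcal D$ be the orthogonal projector onto the span of the matrices $a_pa_p^{\mathsf T}$. For a subspace $S\subset\mathbb R^N$, let $\mathcal C_S$ be the projector $M\mapsto SMS$.

**Lemma (22)**

*For every nonzero subspace $S$ there is an operator $\mathcal B_S$, applied by means of $O(L)$ successive products, such that*

$$\|\mathcal B_S\|\le1,\qquad\|\mathcal B_S-\mathcal D\mathcal C_S\|\le2\tau,\qquad\operatorname{tr}\mathcal B_S^*\mathcal B_S\le3D\dim S.$$

*The constant in $O(L)$ depends only on $\Lambda$ and $\theta$.*

**Proof**

Put $\mathcal P=I-(I-Q^2/(4\Lambda^2))^{d_0}$, and define $\mathcal P_0$ in the same way from $Q-E$. Then $0\preceq\mathcal P\preceq I$ and $0\preceq\mathcal P_0\preceq\mathcal D$. We also have $\|\mathcal P_0-\mathcal D\|\le\tau/2$ and $\|\mathcal P-\mathcal P_0\|\le d_0\varepsilon$. Hence $\|\mathcal P-\mathcal D\|\le\tau$.

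Let $l=\lceil4\log N/\log(1/\varepsilon)\rceil$. Let $\varphi(x)$ be the probability of at least $l$ successes in $Dl$ independent trials with success probability $x$. It is a polynomial of degree $Dl$, and on $[0,1]$ it satisfies

$$\varphi(x)\le Dx,\qquad\varphi(x)\le(eDx)^l,\qquad x(1-\varphi(x))\le\tau^2.$$

The first bound is Markov's inequality and the second is a union bound. The third is clear for $x\le\tau^2$. For larger $x$, Chebyshev's inequality gives $1-\varphi(x)\le4/(Dlx)$.

Set $\mathcal A=\mathcal C_S\mathcal P\mathcal C_S$ and $\mathcal B_S=\mathcal P\mathcal C_S\,\varphi(\mathcal A)$. This operator has norm at most 1 and takes $2d_0(Dl+1)$ products. Since $\mathcal P^2\preceq\mathcal P$,

$$\|\mathcal P\mathcal C_S-\mathcal B_S\|^2\le\max_{0\le x\le1}x(1-\varphi(x))^2\le\tau^2.$$

This gives the second assertion.

The trace in the third assertion is at most $\operatorname{tr}\varphi(\mathcal A)$. The eigenvalues $\nu_i$ of $\mathcal C_S\mathcal P_0\mathcal C_S$ have sum at most $\sum_p|Sa_p|^4\le\dim S$. By Weyl's inequality, the corresponding eigenvalues of $\mathcal A$ are at most $\nu_i+d_0\varepsilon$. An index with $\nu_i\ge d_0\varepsilon$ therefore contributes at most $2D\nu_i$. Any other index contributes at most $(2eDd_0\varepsilon)^l\le\varepsilon^{l/2}\le N^{-2}$. The sum is at most $2D\dim S+1$. ∎

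An *$S$-sample* is a matrix $X=\mathcal B_SG$, where $G$ is a standard symmetric matrix. Independent samples can be computed side by side in $O(L)$ rounds, and each satisfies $\mathbb E\operatorname{tr}X^2\le3D\dim S$.

For a unit vector $u$, let $\sigma_S(u)$ be the standard deviation of $u^{\mathsf T}Xu$. It equals $|\mathcal B_S^*(uu^{\mathsf T})|$, and so lies within $2\tau$ of the norm of

$$\mathcal C_S\mathcal D(uu^{\mathsf T})=\sum_p\langle u,a_p\rangle^2\,(Sa_p)(Sa_p)^{\mathsf T}.$$

The terms of this sum are positive semidefinite, and its norm is at most $(\sum_p\langle u,a_p\rangle^4)^{1/2}$. Consequently

$$\max_p\,\langle u,a_p\rangle^2|Sa_p|^2-2\tau\ \le\ \sigma_S(u)\ \le\ \max_p|\langle u,a_p\rangle|+2\tau. \tag{23}$$

### 3.2. Directions of large variance

**Lemma (24)**

*Let $X$ be a centered Gaussian symmetric matrix of order $N$ with $\|\mathbb EX^2\|\le v$, and let $1/N\le\eta\le1$. Take $\lceil C\eta^{-2}\log^3N\rceil$ independent copies, where $C$ is a suitable absolute constant. With probability at least $1-N^{-3}$, the empirical means of $X^2$ and of the Kronecker product $X\otimes X$ are within $\eta v$ of their expectations in operator norm.*

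**Proof**

Replace $X$ by zero when $\|X\|^2>40v\log N$. By (5), this affects each copy with probability at most $2N^{-19}$, and changes the two expectations by at most $vN^{-10}$. Both $X^2$ and $X\otimes X$ have norm $\|X\|^2$. The matrix Hoeffding inequality now applies with $b=80v\log N$, $t=\eta v/2$ and $d\le N^2$. ∎

**Lemma (25)**

*Let $v\ge\tau^2$. From $O(\log^4N)$ $S$-samples one can compute a subspace $F$ such that, with probability at least $1-N^{-2}$,*

$$\|\mathbb E(FXF)^2\|\le v,\qquad\dim F^\perp\le\frac{24D\dim S}{v}.$$

*Here the expectation is over a fresh $S$-sample $X$.*

**Proof**

Put $v_j=2^jv$. Start from $F=\mathbb R^N$ and an index $j=O(\log N)$ with $2v_j\ge N^2\ge\|\mathbb EX^2\|$.

Suppose that $\Sigma=\mathbb E(FXF)^2$ has norm at most $2v_j$. Using fresh samples and Lemma (24), estimate $\Sigma$ to within $v_j/4$. Remove from $F$ the eigenvectors of the estimate with eigenvalue above $v_j/2$. The remaining subspace $F'$ satisfies

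$$\mathbb E(F'XF')^2\preceq F'\Sigma F'\preceq v_jI.$$

The dimension removed is at most the number of eigenvalues of $\Sigma$ above $v_j/4$. This number is at most $4\operatorname{tr}\Sigma/v_j\le12D\dim S/v_j$. Repeat down to $j=0$, and add up the dimensions removed. ∎

### 3.3. Identification

**Algorithm (26)**

Start from $S=\mathbb R^N$ and put $v=N^{\beta/3}$. Repeat the following stage, stopping as soon as $S$ or $S'$ is zero.

1. Apply Lemma (25) to $S$-samples with threshold $\tau^2$. Let $S'$ be the orthogonal complement of the result.
2. Apply Lemma (25) to $S'$-samples with threshold $v$. Let $F$ be the result.
3. Draw as many fresh $S'$-samples as Lemma (24) prescribes for $\eta=\alpha^2/v$. Let $\hat\sigma(u)^2$ be the empirical mean of $(u^{\mathsf T}Xu)^2$. Accept every unit vector $u\in F$ with $\hat\sigma(u)\ge1-4\alpha$.
4. Replace $S$ by $F^\perp$.

Return a maximal family of accepted vectors whose pairwise scalar products have modulus at most $0.7$.

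**Theorem (27)**

*For every instance of (1) with $\varepsilon\le\varepsilon_0$ and $N$ large, the following holds with probability at least $1-1/N$. Algorithm (26) stops within $\lfloor4/\beta\rfloor+1$ stages, and returns $N$ unit vectors satisfying $|\langle u_p,a_p\rangle|\ge1-\theta$ after reordering.*

**Proof**

With the stated probability, all uses of Lemmas (24) and (25) in that many stages succeed. Each stage then multiplies $\dim S$ by at most $(24D)^2/(\tau^2v)\le N^{-\beta/4}$. This bounds the number of stages.

For $u\in F$, the quantity $(u^{\mathsf T}Xu)^2$ is the quadratic form of $FXF\otimes FXF$ at $u\otimes u$. Lemma (24) therefore gives $|\hat\sigma(u)-\sigma_{S'}(u)|\le\alpha$ for all unit $u\in F$ at once. By (23), each accepted vector $u$ has an index $p$ with

$$|\langle u,a_p\rangle|\ge1-5\alpha-2\tau\ge1-\theta.$$

We then say that $p$ has been found.

We claim that, between stages, every index $p$ not yet found satisfies $|Sa_p|\ge\alpha$. This is true at the start. Suppose that it holds before some stage, and fix such a $p$.

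Every unit vector $w\perp S'$ has $\sigma_S(w)\le\tau$. By (23), $\langle w,a_p\rangle^2\alpha^2\le3\tau=\alpha^4$. Hence $|S'a_p|^2\ge1-\alpha^2$, and in particular $S'\ne0$.

If $|F^\perp a_p|\ge\alpha$, the claim persists. Otherwise the vector $u=Fa_p/|Fa_p|$ satisfies $\langle u,a_p\rangle^2\ge1-\alpha^2$, and (23) gives

$$\sigma_{S'}(u)\ge(1-\alpha^2)^2-2\tau\ge1-3\alpha.$$

So $u$ is accepted and $p$ is found. This proves the claim, and shows that all indices have been found when the algorithm stops.

Finally, $\theta\le1/20$. Two accepted vectors therefore have scalar product of modulus at least $0.8$ if they belong to the same index, and at most $0.6$ otherwise. The returned family contains exactly one vector for each index. ∎

### 3.4. Complexity

A stage takes $O(L)$ rounds and uses $O(N^{2\beta/3}\log^3N)$ samples. Hence no round contains more than $N^\beta$ products. Step 3 is an exhaustive search that makes no use of $Q$, and we claim no bound on its running time.

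**Theorem (28)**

*Fix $\Lambda\ge1$, $0<\theta\le1/20$ and $0<\beta\le c=10^{-4}$. There are constants $\varepsilon_0,C>0$, depending only on $\Lambda$ and $\theta$, such that for all large $N$ and all $0<\varepsilon\le\varepsilon_0$, the least number $T$ of rounds needed to identify the mixture with accuracy $\theta$ satisfies*

$$\frac c2\,L\ \le\ T\ \le\ \frac C\beta\,L.$$

*This holds for rounds of $N^\beta$ products, and also for rounds of $N^{2+\beta}$ arbitrary measurements.*

**Proof**

For the upper bound, cut Algorithm (26) off after $\lfloor4/\beta\rfloor+1$ stages and apply Theorem (27).

For the lower bound, note first that $T\ge1$, since a uniformly random basis cannot be guessed. Since $\varepsilon<1-\theta$, Theorem (20) then gives $T>c\log N/\log(1/\varepsilon)$. Averaging these two inequalities gives $T\ge cL/2$. ∎

## 4. APPLICATIONS

Let $N$ be large and $\varepsilon\le1/2$. Theorem (20) applies to any variant of the eigenmatrix method of [1] that takes at most $N^c$ products at a time. This includes variants that square their iterates, project them onto rank-one matrices, or exploit the symmetries of $Q$ in any other way. In the worst case, all of them need more than $c\log N/\log(1/\varepsilon)$ successive steps.

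The theorem also covers methods that never form a product. In any orthonormal basis $(u_i)$, the pairwise cumulants $Q_{iiii}$, $Q_{iiij}$ and $Q_{iijj}$ amount to at most $2N^2$ measurements. They determine the gradient of the contrast of [1], and all the vectors $Q(u_i,u_i,u_i,\cdot)$ used by simultaneous power iterations. So the same lower bound holds for any iteration that reads these cumulants and then changes the basis, however fast it converges near the solution.

A Jacobi sweep changes the basis after each rotation, and thus spans many rounds. The theorem gives no useful bound on the number of sweeps.

## 5. CONCLUDING REMARKS

Without noise, one product identifies the mixture. With a small error of norm $\varepsilon$, the number of rounds of $N^\beta$ products is of order $1+\log N/\log(1/\varepsilon)$, as for the power method on an unstructured matrix. The rank-one form of the eigenmatrices allows far fewer than $N$ products per round, but it does not shorten the sequence of rounds by more than a constant factor.

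The lower bound is asymptotic, and its constants have not been optimized. It concerns worst-case errors, and procedures that see the data only through $Q$. We leave open whether it persists for rounds of $N^\beta$ products for every $\beta<1$, and whether $O(L)$ products in total are enough. The complex case has not been treated.
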